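# BILEVEL PROGRAMMING: HÖLDER STABILITY AND SOBOLEV REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bilevel programming problems with smooth data and $n$ upper level variables are considered. The lower level may be nonconvex and may have parameter-dependent constraints and nonunique solutions. If its optimal sets are uniformly bounded and satisfy a uniform error bound of order $\rho>1$, the optimistic and the pessimistic value function are shown to be absolutely continuous along smooth curves and differentiable outside a set of Hausdorff dimension at most $n-1$. Under the Mangasarian-Fromovitz constraint qualification they belong to $W^{1,q}$ for all $q<\rho/(\rho-1)$, which is best possible for integer $\rho$. Sobolev regularity is also proved for strongly stable M- and S-stationary points, with this constraint qualification imposed on the upper level constraints only. Two further results concern convex lower levels with Slater points and uniformly bounded feasible sets. If the linear term of the objective varies freely, an error bound is necessary for absolute continuity along all smooth curves. Under uniform quadratic growth, Lipschitz gradients suffice, and the optimal set mapping itself is absolutely continuous along $C^{1,1}$ curves, with speed in weak $L^2$.

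**Key words:** *bilevel programming, optimal value function, error bound, absolute continuity, Sobolev space, strong stability*

**Mathematics Subject Classification:** *90C31, 91A65, 46E35, 14P10*

## 1 Introduction

In a bilevel programming problem, a leader fixes $x\in\mathbb R^n$, and a follower answers with an element of

$$\Psi(x):=\operatorname*{Argmin}_{y\in\mathbb R^m}\{f(x,y):\ g_i(x,y)\le0,\ i=1,\dots,p\}.$$

The optimal value of this lower level problem is denoted by $\varphi(x)$. Since the answer need not be unique, the leader's cost $F(x,y)$ is only known to lie between

$$\varphi_o(x):=\min_{y\in\Psi(x)}F(x,y)\qquad\text{and}\qquad\varphi_p(x):=\max_{y\in\Psi(x)}F(x,y).$$

The optimistic and the pessimistic bilevel programming problem consist in minimizing these functions subject to $G(x)\le0$.

Throughout, the data are at least continuously differentiable. Except in Section 5, $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are boxes with $\emptyset\ne\Psi(x)\subseteq Y$ for all $x\in X$.

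Optimality conditions and descent methods for these problems usually rest on Lipschitz continuity. Dempe and Franke [5, Section 5] investigate it for the value functions of the branches of the Karush-Kuhn-Tucker (KKT) reformulation, together with an upper Lipschitz property of the optimal sets along curves. They use linear independence constraint qualifications. Other sufficient conditions can be found in [6, 17] and, for unconstrained lower levels with the Polyak-Łojasiewicz property, in [4].

Such assumptions are restrictive. Linear independence at every $x$ cannot in general be achieved by small perturbations [10]. Lipschitz continuity fails even for strongly convex quadratic lower levels with Slater points [19]; the properties which survive in the strongly convex case are collected in [15]. Under growth conditions or error bounds, the classical conclusion is Hölder continuity [2, Section 4.4]. This does not justify the use of derivatives. A Hölder function may be nowhere differentiable, or it may be nonconstant with derivative zero almost everywhere.

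We show that neither happens for smooth bilevel problems with a uniform error bound of some order $\rho>1$. By our main result, Theorem 4.2, $\varphi_o$ and $\varphi_p$ are then differentiable outside a set of dimension at most $n-1$, and the fundamental theorem of calculus holds along every smooth curve. If the lower level solutions satisfy the Mangasarian-Fromovitz constraint qualification (MFCQ), then

$$\varphi_o,\ \varphi_p\in W^{1,q}(\operatorname{int}X)\qquad\text{for all }1\le q<\frac{\rho}{\rho-1}.$$

No convexity and no uniqueness of solutions or multipliers is needed. Theorem 4.5 is a converse for convex lower levels with Slater points, bounded feasible sets and a freely varying linear term. Section 5 applies the same method to the strongly stable stationary points of [5]. Section 6 uses a different argument to treat the mapping $\Psi$ itself, for such convex lower levels with quadratic growth and without the linear term.

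For semialgebraic data, the conclusions of Theorem 4.2 follow from standard finiteness properties, which smooth data do not have. The closest results for smooth data known to us concern a single algebraic equation. Ghisi and Gobbino [9] found the optimal Sobolev regularity of radicals. Parusiński and Rainer [16] proved that continuous roots of a curve of monic polynomials of degree $d$ with $C^{d-1,1}$ coefficients belong to $W^{1,q}$ for $q<d/(d-1)$. For $C^\infty$ coefficients, this also follows from Section 3.

The following notation is used. Smooth means $C^\infty$, boxes are compact with nonempty interior, and curves are defined on $[0,1]$. We write $t_+=\max\{t,0\}$ and $g^+=\max\{0,g_1,\dots,g_p\}$. The closed unit ball is $\mathbb B$, the open ball of radius $\varepsilon$ around $x$ is $U_\varepsilon(x)$, the Hausdorff distance is $d_H$, and the Lebesgue measure of $E$ is $|E|$. The constant $C$ may change from line to line.

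## 2 Foundations and Definitions

We first state the stability assumption. The residual

$$r(x,y):=\max\{f(x,y)-\varphi(x),\ g_1(x,y),\dots,g_p(x,y)\}$$

is nonnegative and vanishes exactly for $y\in\Psi(x)$.

**Definition 2.1.** The lower level satisfies an error bound of order $\rho>1$ on $X\times Y$ if, for some $\kappa>0$,

$$\operatorname{dist}(y,\Psi(x))^\rho\le\kappa\,r(x,y)\qquad\forall(x,y)\in X\times Y.\tag{2.1}$$

This is a Hölder version of the uniformly weak sharp minima of [21]. In parts of the paper we use the following condition.

**(C)** For every $x\in X$, the functions $f(x,\cdot)$ and $g_i(x,\cdot)$ are convex, and the set $\{y:g(x,y)\le0\}$ lies in $Y$ and contains a Slater point.

Under (C), the error bound reduces to a growth condition.

**Lemma 2.2.** *Let (C) hold and let $Y'\supseteq Y$ be bounded. Then $\varphi\le f+Cg^+$ on $X\times Y'$, and $\varphi$ is Lipschitz continuous on $X$. If, for some $c>0$,*

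$$f(x,y)-\varphi(x)\ge c\operatorname{dist}(y,\Psi(x))^\rho\qquad\text{whenever }x\in X,\ g(x,y)\le0,\tag{2.2}$$

*then (2.1) holds on $X\times Y'$.*

*Proof.* By compactness there is $\sigma>0$ such that every $x\in X$ admits $\hat y\in Y$ with $g_i(x,\hat y)\le-\sigma$ for all $i$. For $y\in Y'$ and $\tau=g^+(x,y)/(g^+(x,y)+\sigma)$, the point $y'=y+\tau(\hat y-y)$ is feasible and $\|y-y'\|\le Cg^+(x,y)$. This gives the first inequality. Hence $\varphi=\min_{y\in Y}(f+Cg^+)$, which is Lipschitz continuous. Applying (2.2) to $y'$ gives (2.1). □

Next, we need a measure for the complexity of semialgebraic sets.

**Definition 2.3.** A set has format $(\ell,M)$, $M\ge2$, if it is described by a prenex first-order formula with at most $\ell$ real variables, free or quantified, whose quantifier-free part is a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$. The format of a function is that of its graph.

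A fixed first-order construction, applied to a fixed number of sets of format $(\ell,M)$, produces a set of format $(\ell',CM)$. Here $\ell'$ and $C$ depend neither on $M$ nor on the real constants in the construction. Examples are partial infima and the set of points of differentiability of a function. We use three known facts.

**(F1)** For every $\ell$ there is $c(\ell)$ such that the boundary of a set of format $(\ell,M)$ lies in the zero set of a nonzero polynomial of degree at most $M^{c(\ell)}$. Indeed, for fixed $\ell$, quantifier elimination yields a quantifier-free description by polynomials whose number and degrees are polynomial in $M$ [1, Chapters 11 and 14]. Take the product of the nonzero ones.

**(F2)** The zeros in $X$ of a nonzero polynomial of degree at most $D$ can be covered by $CD^n\delta^{1-n}$ balls of radius $\delta\le1$, where $C$ depends only on $X$. This follows from the volume estimate in [20].

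**(F3)** A semialgebraic function on a box is differentiable on a dense subset. In one variable, it is locally constant or locally strictly monotone at all but finitely many points [7].

## 3 Nearly Semialgebraic Functions

The idea of studying smooth functions and their maxima through the complexity of semialgebraic approximations is due to Yomdin, see [22]. We only use approximation in the supremum norm, since it is preserved by minimization and by taking roots.

**Definition 3.1.** A bounded function $v$ on a box is nearly semialgebraic if there is $\ell$ with the following property. For every $\theta>0$ there is $C_\theta$ such that, for all $h\in(0,1]$, some function $s$ of format $(\ell,C_\theta h^{-\theta})$ satisfies $|v-s|\le h$ on the box.

**Lemma 3.2.**

(a) *Smooth functions are nearly semialgebraic.*

(b) *If $v_1,\dots,v_d$ are nearly semialgebraic, and $\Phi:\mathbb R^d\to\mathbb R$ is semialgebraic and Hölder continuous on bounded sets, then $\Phi(v_1,\dots,v_d)$ is nearly semialgebraic.*

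(c) *If $v$ is nearly semialgebraic on $X\times Y$, then so is $\inf_{y\in Y}v(\cdot,y)$ on $X$.*

*Proof.* (a) Fix an integer $k$. Partition the $n$-dimensional box into $O(h^{-n/k})$ boxes so small that on each of them a Taylor polynomial of degree $k-1$ has error at most $h$. The resulting function has format $(n+1,C_kh^{-n/k})$, and $k$ is arbitrary.

(b) If $a$ is the Hölder exponent of $\Phi$, approximate each $v_i$ by $s_i$ with error $ch^{1/a}$ for a small $c>0$, and take $\Phi(s_1,\dots,s_d)$.

(c) The infimum does not increase the error. □

Closeness in the supremum norm does not by itself control variation. The next lemma shows that it does when the number of monotone pieces grows slowly. The function $P$ in the proof is an upward truncated variation [13]. Large oscillations are also counted by polynomial approximation in [3].

**Lemma 3.3.** *Let $u:[0,1]\to\mathbb R$, $0<\theta<1$ and $0<H\le1$. Suppose that $u(t')-u(t)\le H$ whenever $t<t'$. Suppose further that for every $h\in(0,1]$ there are a function $s$ with $|u-s|\le h$ and a partition of $[0,1]$ into at most $Ah^{-\theta}$ intervals, possibly single points, on each of which $s$ is monotone. Then*

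$$\sum_i\big(u(t_i')-u(t_i)\big)_+\le\frac{3A}{1-\theta}\,H^{1-\theta}$$

*for every finite family of nonoverlapping intervals $[t_i,t_i']$.*

*Proof.* Let $T$ be the set of endpoints. For $h\ge0$, put

$$P(h):=\max\sum_{i=1}^{\nu}\big(u(b_i)-u(a_i)-h\big),$$

where the maximum runs over $\nu\ge0$ and over all systems $a_1<b_1\le a_2<\dots<b_\nu$ in $T$. The function $P$ is convex and piecewise linear, $P(H)=0$, and $P(0)$ bounds the sum in question. Wherever $P$ is differentiable, $-P'(h)$ equals the number $\nu$ of an optimal system.

Consider an optimal system for $0<h<H$. Neither deleting an interval nor merging two consecutive intervals increases the sum. Hence

$$u(b_i)-u(a_i)\ge h,\qquad u(b_i)-u(a_{i+1})\ge h.$$

If $|u-s|\le h/3$, then $s(a_i)<s(b_i)$ and $s(b_i)>s(a_{i+1})$. Thus the points $a_i$ lie in different intervals of monotonicity of $s$, and $\nu\le A(h/3)^{-\theta}$. Integration of $-P'$ over $(0,H)$ gives the assertion. □

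**Theorem 3.4.** *Let $v$ be nearly semialgebraic on the box $X\subset\mathbb R^n$.*

(a) *The function $v$ is Fréchet differentiable outside a set of Hausdorff dimension at most $n-1$.*

(b) *Let $v$ also be Hölder continuous with exponent $a\in(0,1)$. Then $v$ is absolutely continuous on every segment in $X$, and $v\in W^{1,q}(\operatorname{int}X)$ for all $1\le q<1/(1-a)$. Its weak gradient agrees almost everywhere with the pointwise gradient.*

*Proof.* We begin with (b). Parametrize a segment affinely over $[0,1]$ and call the restriction $v$ again. No constant below depends on the segment or on $K$.

For $K>0$, let $u(t)=\pm v(t)-Kt$. An increment of $u$ over an interval of length $\tau$ is at most $C\tau^a-K\tau$. This is positive only if $\tau<(C/K)^{1/(1-a)}$. Hence all increments are at most

$$H=CK^{-a/(1-a)},$$

and $H\le1$ for $K\ge K_0$.

The function $u$ has approximations $s$ with error $h$ and format $(\ell',Ch^{-\theta'})$, where $\theta'>0$ is arbitrary. Consider the points at which $s$ is neither locally constant nor locally strictly monotone. They form a finite set by (F3), and this set is obtained from $s$ by a fixed first-order construction. By (F1), it has at most $Ch^{-c\theta'}$ elements, with $c$ independent of $\theta'$. Between consecutive ones, $s$ is monotone. So Lemma 3.3 applies with every $\theta\in(0,1)$. Using both signs, we get

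$$\sum_i\big(|v(t_i')-v(t_i)|-K(t_i'-t_i)\big)_+\le CK^{-e},\qquad e:=\frac{(1-\theta)a}{1-a},\tag{3.1}$$

for all $K\ge K_0$ and all finite families of nonoverlapping intervals.

The right-hand side tends to zero as $K\to\infty$, so $v$ is absolutely continuous. Applying (3.1) to dyadic partitions and using Fatou's lemma, we obtain $\int_0^1(|v'|-K)_+\le CK^{-e}$. Therefore

$$|\{|v'|>2K\}|\le CK^{-1-e}.$$

As $\theta\downarrow0$, the exponent $1+e$ tends to $1/(1-a)$. Thus $\int_0^1|v'|^q\le C_q$ for every $q<1/(1-a)$. Fubini's theorem and integration by parts on the segments parallel to the axes prove (b).

We turn to (a). Fix $\varepsilon>0$, put $\delta_j=2^{-j}$, and choose approximations $s_j$ of $v$ on $X$ with error $\delta_j^2$ and format $(\ell,C\delta_j^{-\theta})$. Let $S_j\subseteq\operatorname{int}X$ be the set where $s_j$ is differentiable. Let $\Sigma_j$ be the union of the boundaries of $S_j$ and of the sets

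$$\{x\in S_j:\ \partial_is_j(x)>\sinh(l/j^2)\},\qquad 1\le i\le n,\quad l\in\mathbb Z,\quad|l|\le j^3.\tag{3.2}$$

If $\theta$ is small enough, (F1) and (F2) show that $\Sigma_j$ can be covered by $C\delta_j^{1-n-\varepsilon}$ balls of radius $\delta_j$. Consequently, the set

$$E:=\{x:\ \operatorname{dist}(x,\Sigma_j)\le\delta_j\text{ for infinitely many }j\}$$

has Hausdorff dimension at most $n-1+\varepsilon$.

Let $x\in\operatorname{int}X\setminus E$. For large $j$, the ball $B_j=x+\delta_j\mathbb B$ misses $\Sigma_j$. It therefore lies in the dense set $S_j$, and it lies either inside or outside each set in (3.2). Fix $i$ and put

$$d_j=\frac{v(x+\delta_je_i)-v(x)}{\delta_j}.$$

By the mean value theorem, each of $d_j$ and $d_{j+1}$ is within $4\delta_j$ of a value of $\partial_is_j$ on $B_j$. Since $d_j=O(2^j)=o(\sinh j)$, all values of $\partial_is_j$ on $B_j$ lie between two consecutive thresholds of (3.2). Hence $\operatorname{arsinh}\partial_is_j$ oscillates by at most $j^{-2}$ on $B_j$, and

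$$|\operatorname{arsinh}d_{j+1}-\operatorname{arsinh}d_j|\le j^{-2}+8\delta_j.$$

Thus $d_j$ has a finite limit $\xi_i$, and $\sup_{B_j}|\partial_is_j-\xi_i|\to0$. For $\delta_{j+1}<\|x'-x\|\le\delta_j$, it follows that

$$|v(x')-v(x)-\xi^\top(x'-x)|\le2\delta_j^2+o(\delta_j).$$

So $v$ is differentiable at $x$. Since $\varepsilon$ was arbitrary, (a) follows. □

**Remark 3.5.** The ordered real parts of the roots of a monic complex polynomial of degree $d$ are semialgebraic and locally $1/d$-Hölder functions of the coefficients. The same holds for the imaginary parts. For a smooth curve of coefficients, Lemma 3.2 and Theorem 3.4 put them into $W^{1,q}$ for all $q<d/(d-1)$. The real and imaginary parts of a continuous root are continuous selections of these finitely many functions, so they have the same regularity. The optimal smoothness assumption of [16] is not recovered in this way.

## 4 Properties of the Optimal Value Functions

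The link to Section 3 is exact penalization with a fractional power, a standard device for which we refer to [14].

**Lemma 4.1.** *Let (2.1) hold and let $k\ge\rho$. For $C$ large enough and all $x\in X$,*

$$\varphi(x)=\min_{y\in Y}\{f(x,y)+Cg^+(x,y)^{1/k}\},\tag{4.1}$$

$$\varphi_o(x)=\min_{y\in Y}\{F(x,y)+Cr(x,y)^{1/k}\}.\tag{4.2}$$

*If the system $g(x,\cdot)\le0$ satisfies MFCQ at every $y\in\Psi(x)$, $x\in X$, then (4.1) also holds with $k=1$.*

*Proof.* Points of $\Psi(x)$ show that the minima do not exceed the left-hand sides. Conversely, compare $y\in Y$ with a nearest point of $\Psi(x)$. By (2.1),

$$F\ge\varphi_o-Cr^{1/\rho},\qquad f\ge\varphi-Cr^{1/\rho}\qquad\text{on }X\times Y.$$

Since $r$ is bounded, and $r=g^+$ wherever $f<\varphi$, we obtain (4.1) and (4.2).

In particular, $\varphi$ is continuous, and the graph of $\Psi$ over $X$ is compact. Under MFCQ, Robinson's stability theorem [18] therefore gives $\varepsilon>0$ and $C$ such that every $y$ with $\operatorname{dist}(y,\Psi(x))\le\varepsilon$ is within $Cg^+(x,y)$ of a feasible point. For these $y$ we have $f\ge\varphi-Cg^+$. For the other $y\in Y$, either $f\ge\varphi$ or $g^+=r\ge\varepsilon^\rho/\kappa$. So the same inequality holds after enlarging $C$. □

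**Theorem 4.2.** *Let $F,f,g$ be smooth and let the error bound (2.1) hold. Put $a=1/\rho$ if MFCQ holds at every $y\in\Psi(x)$, $x\in X$, and $a=1/\rho^2$ otherwise. Let $v$ be $\varphi_o$ or $\varphi_p$, and let $1\le q<1/(1-a)$.*

(a) *The function $v$ is Fréchet differentiable outside a subset of $X$ of Hausdorff dimension at most $n-1$.*

(b) *It belongs to $W^{1,q}(\operatorname{int}X)$, and its pointwise gradient is its weak gradient.*

(c) *For every smooth curve $x(\cdot)$ in $X$, the function $v(x(\cdot))$ is absolutely continuous with derivative in $L^q(0,1)$.*

*If $\Psi$ is single-valued, the same statements hold for its components.*

*Proof.* Take an integer $k\ge\rho$ in Lemma 4.1. By Lemma 3.2 and (4.1), $\varphi$ is nearly semialgebraic. Then so is $r$, and by (4.2) so is $\varphi_o$.

Now take $k=\rho$. By (4.1), $\varphi$ and $r$ are Hölder continuous with exponent $1/\rho$. Under MFCQ they are Lipschitz continuous. By (4.2), $\varphi_o$ is Hölder continuous with exponent $a$. Theorem 3.4 gives (a) and (b).

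For (c), substitute the curve into the data, which preserves all assumptions. The remaining statements follow on replacing $F$ by $-F$ or by $y_i$. □

Part (b) allows us to interchange smoothing and differentiation. It also yields a necessary optimality condition in terms of ordinary gradients.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $\overline x\in\operatorname{int}X$ be a local minimizer of $v$ subject to $G(x)\le0$. Let $N$ be any null set containing the points of nondifferentiability of $v$. Then, for all small $\varepsilon>0$,*

$$0\in\operatorname{cl}\operatorname{conv}\Big(\{\nabla v(x):x\in U_\varepsilon(\overline x)\setminus N\}\cup\{\nabla G_i(\overline x):G_i(\overline x)=0\}\Big).$$

*Proof.* Otherwise, some $d$ has scalar product at most $-1$ with all these gradients. By (b), the mollifications of $v$ have derivative at most $-1$ in the direction $d$ on $U_{\varepsilon/2}(\overline x)$. They converge uniformly there, so $v(\overline x+td)\le v(\overline x)-t$ for small $t>0$. These points are feasible, a contradiction. □

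**Example 4.4.** Let $\rho\ge2$ be an integer, $X=[0,1]$, $Y=[0,2]^2$ and $F=-y_1$. Consider the lower level

$$\min_y\{y_2:\ y_1^\rho-x\le y_2,\ \ y_1\ge0,\ \ 0\le y_2\le1\}.$$

Then $\varphi=0$ and $\Psi(x)=[0,x^{1/\rho}]\times\{0\}$. MFCQ holds at all solutions, and (C) holds for even $\rho$. The error bound follows from $|y_2|\le r$ and

$$(y_1-x^{1/\rho})_+^\rho\le(y_1^\rho-x)_+\le2r.$$

The derivative of $\varphi_o(x)=-x^{1/\rho}$ does not belong to $L^{\rho/(\rho-1)}$. So the range of $q$ under MFCQ is optimal.

Replacing $x$ by a function $w(x)\in[0,1]$ preserves (2.1) and gives $\varphi_o=-w^{1/\rho}$. Let $w$ consist of disjoint bumps of widths $l_j=c/(j\log^2j)$ and heights $l_j^{\rho-1+b}$, where $0<b<1$. Then $w\in C^{\rho-1,b}$, but $\varphi_o$ has infinite variation. So the required smoothness grows with $\rho$.

Finally, let $\rho=4$ and let $w$ be smooth, with a double zero in each gap of a Cantor set of positive measure. Then $\varphi_o$ is not Lipschitz continuous near any point of this set. Hence Theorem 4.2 cannot be obtained by applying Rademacher's theorem locally.

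We now show that the error bound is the right assumption for convex lower levels with a freely varying linear term. Consider

$$\Psi(x,c):=\operatorname*{Argmin}_y\{f(x,y)-c^\top y:\ g(x,y)\le0\}\tag{4.3}$$

and its optimistic value function $\varphi_o(x,c)$.

**Theorem 4.5.** *Let $f,g$ be smooth and let (C) hold. The following statements are equivalent.*

(a) *For every box $Q\subset\mathbb R^m$, problem (4.3) satisfies an error bound of some order on $(X\times Q)\times Y$.*

(b) *For every smooth $F$, $\varphi_o$ is absolutely continuous along every smooth curve in $X\times\mathbb R^m$.*

(c) *For $F=y_1,\dots,y_m$, $\varphi_o$ has bounded variation along every such curve.*

*Proof.* By Theorem 4.2, only the implication from (c) to (a) needs proof. We use a construction of the type of the general curve lemma [12].

Let $v=\varphi_o$ for $F=y_i$. Suppose that, on some box $Z=X\times Q$, the bounded function $v$ is not Hölder continuous with any exponent. Then there are $z_j,z_j'\in Z$ with

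$$0<\delta_j:=\|z_j-z_j'\|\le2^{-j^2},\qquad|v(z_j)-v(z_j')|\ge\delta_j^{1/j}.$$

These inequalities persist for subsequences. So we may assume $\|z_j-\overline z\|\le2^{-j^2}$ for some $\overline z\in Z$. Choose a smooth $\chi:\mathbb R\to[0,1]$ with support in $(1,2)$ and $\chi=1$ on $[5/4,7/4]$. With $N_j=\delta_j^{-1/j}$, put

$$z(t)=\overline z+\sum_{j\ge2}\chi(2^jt)\Big(z_j-\overline z+\sin^2(\pi N_j2^jt)\,(z_j'-z_j)\Big).$$

This curve lies in $Z$. The $k$-th derivative of the $j$-th term is at most $C_k2^{jk}(2^{-j^2}+\delta_j^{1-k/j})$, which tends to zero as $j\to\infty$. So the curve is smooth. Each $j$ contributes at least $(N_j-2)\delta_j^{1/j}\ge1/2$ to the variation of $v(z(\cdot))$, contrary to (c). Thus $v$ is Hölder continuous on every box.

If $y'\in\Psi(x,c)$ and $y''\in\Psi(x,c+\varepsilon e_i)$ with $\varepsilon>0$, adding the two optimality inequalities gives $y_i''\ge y_i'$. Continuity of $v$ now implies $y_i'=v(x,c)$. Hence $\Psi(x,c)$ consists of one point $y(x,c)$.

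Fix $Q$. Let $a$ and $C\ge\operatorname{diam}Y$ be a Hölder exponent and constant of $y(\cdot,\cdot)$ on $X\times(Q+\mathbb B)$. For $(x,c)\in X\times Q$, write $f_c(y)=f(x,y)-c^\top y$ and $y^0=y(x,c)$. Let $y=y^0+de$ be feasible, with $d>0$ and $\|e\|=1$. For $0<\tau\le1$ and $y^\tau=y(x,c+\tau e)$, optimality gives

$$f_c(y)-f_c(y^0)\ge f_c(y)-f_c(y^\tau)\ge\tau e^\top(y-y^\tau)\ge\tau(d-C\tau^a).$$

The choice $\tau=(d/2C)^{1/a}$ yields (2.2) with $\rho=1+1/a$. Lemma 2.2 gives (a). □

## 5 Strongly Stable M- and S-Stationary Points

We now let the whole data $D=(F,G,f,g)$ vary. Write $z=(x,y)$ and $\mathcal L=\nabla_yf+\nabla_yg^\top\lambda$. The next two definitions follow [5, Definitions 3.1, 3.2 and 4.1], with feasibility understood in the KKT reformulation.

**Definition 5.1.** A point $z$ is M-stationary for $D$ if there are $\alpha,\beta,\gamma,\lambda$ such that, with $\zeta=\nabla_yg\,\gamma$,

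$$\nabla_xF+\nabla G^\top\alpha+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma=0,\tag{5.1}$$

$$\nabla_yF+\nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0,\qquad\mathcal L=0,$$

$$0\le\alpha\perp G\le0,\qquad0\le\lambda\perp g\le0,$$

$$\beta_i=0\ \text{ if }g_i<0,\qquad\zeta_i=0\ \text{ if }\lambda_i>0,$$

and, whenever $g_i=\lambda_i=0$, either $\beta_i,\zeta_i>0$ or $\beta_i\zeta_i=0$. It is S-stationary if the last alternative is replaced by $\beta_i,\zeta_i\ge0$.

One of the two concepts is fixed from now on.

**Definition 5.2.** Let $k\ge2$ be an integer. A stationary point $\overline z$ of $D_0$ is $C^k$-strongly stable if there is $R>0$ with the following property. For every $\varepsilon\in(0,R]$ there is $\delta>0$ such that all smooth data $D$ with $\|D-D_0\|_{C^k(U_R(\overline z))}\le\delta$ have exactly one stationary point in $U_R(\overline z)$, and this point lies in $U_\varepsilon(\overline z)$.

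The concept goes back to Kojima [11], and [5] uses $k=2$. Larger $k$ gives a weaker requirement. The choice $k=3$ is natural because (5.1) contains second derivatives. For nonlinear programs, Hölder estimates for strongly stable solutions can be found in [8].

**Theorem 5.3.** *Let $D_w$, $w\in\mathbb R^d$, be jointly smooth in $(w,z)$. Let $\overline z$ be a $C^k$-strongly stable M-stationary (S-stationary) point of $D_0$, and let $G(x)\le0$ satisfy MFCQ at $\overline x$ for $w=0$. Then, on a box $W$ around $0$, the stationary point $z(w)$ of $D_w$ has the properties (a)–(c) of Theorem 4.2, with $W$ and $d$ in place of $X$ and $n$, for all $1\le q<k^2/(k^2-1)$.*

*Proof.* Let the jet $J_w(z)$ collect the values and first derivatives of $F,G$ and the values, first and second derivatives of $f,g$ at $z$. Stationarity means $J_w(z)\in\mathcal A$ for a fixed set $\mathcal A$, which is semialgebraic by the Tarski-Seidenberg theorem.

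Let $\delta_0$ belong to $\varepsilon=R$ in Definition 5.2. Choose a small box $Z\subset U_R(\overline z)$ around $\overline z$. Then choose $W$ so small that $z(w)\in Z$ and $\|D_w-D_0\|_{C^k}\le\delta_0/2$ on $W$. We may assume that on $W\times Z$ the upper level constraints inactive at $\overline x$ stay negative, and that $\|\nabla G^\top\alpha\|\ge c\|\alpha\|$ for all $\alpha\ge0$ supported on the active ones. We claim that

$$\|z-z(w)\|\le C\operatorname{dist}(J_w(z),\mathcal A)^{1/k^2}\qquad\text{on }W\times Z.\tag{5.2}$$

Let $z(w)=(x^*,y^*)$, and let $J\in\mathcal A$ satisfy $\|J-J_w(z)\|\le\delta$. It suffices to treat small $\delta$.

There is a tuple $P$ of quadratic polynomials with coefficients $O(\delta)$, whose $G$-component depends only on $x$, such that $D_w+P$ has the jet $J$ at $z$. If $x\ne x^*$, take a cutoff function $\chi$ of the upper level variable, at scale $\|x-x^*\|$, which equals $1$ near $x$ and $0$ near $x^*$. Then both $z$ and $z(w)$ are stationary for $D_w+\chi P$. By uniqueness,

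$$\delta_0/2<\|\chi P\|_{C^k}\le C\delta\,\|x-x^*\|^{-k}.$$

Hence $\|x-x^*\|\le C\eta$, where $\eta=\delta^{1/k}$.

To estimate $y-y^*$, we have to respect that $G$ does not depend on $y$. Put $z'=(x^*,y)$, so that $\|J-J_w(z')\|\le C\eta$. Let $I$ be the set of upper level constraints which are active in $J$. Replace $G_i$ by $G_i-G_i(x^*)$ for $i\in I$. This is a perturbation of size $O(\eta)$ which keeps $z(w)$ stationary.

Let $B$ be the $\nabla G$-entry of $J$ and let $\alpha$ be its multiplier. The vectors $\xi=B^\top\alpha$ and $\xi'=\nabla G(x^*)^\top\alpha$ satisfy $\|\xi-\xi'\|\le C\eta\|\alpha\|\le C\eta\|\xi\|$. So there is a matrix $T$ with $T\xi=\xi'$ and $\|T-\mathrm{Id}\|\le C\eta$.

In $J$, multiply the $x$-gradients of $F$, $g_i$, $\partial_{y_j}f$ and $\partial_{y_j}g_i$ by $T$, and replace the $G$-entries by those of the shifted $G$ at $x^*$. This multiplies (5.1) by $T$ and preserves all other conditions. The new jet thus lies in $\mathcal A$, and it is within $C\eta$ of $J_w(z')$.

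If $y\ne y^*$, we realize this jet at $z'$ by perturbing only $F,f,g$, now with a cutoff function of the lower level variable which vanishes near $y^*$. The total perturbation has norm at most $C\eta\|y-y^*\|^{-k}$, and both $z'$ and $z(w)$ are stationary. As before, $\|y-y^*\|\le C\eta^{1/k}$. This proves (5.2).

By (5.2),

$$z_i(w)=\min_{z\in Z}\big\{z_i+C\operatorname{dist}(J_w(z),\mathcal A)^{1/k^2}\big\}.$$

Hence $z_i$ is Hölder continuous with exponent $1/k^2$, and it is nearly semialgebraic by Lemma 3.2. Both facts remain true after a smooth curve is substituted for $w$. Theorem 3.4 completes the proof. □

**Remark 5.4.** No constraint qualification for the KKT reformulation is used. The multipliers, including $\lambda$, need be neither unique nor bounded. We do not claim that the exponent in Theorem 5.3 is optimal.

## 6 Properties of the Optimal Set Mapping

Theorem 4.2 does not extend to the motion of $\Psi$ in the Hausdorff metric.

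**Example 6.1.** On $X=[0,1]$, let $u=e^{-1/x}$ and $b=u\sin(1/x)$, both extended by zero. Consider

$$\min_y\{y_2:\ u^4-(uy_1-b)^2\le y_2,\ \ y_2\ge0,\ \ y_1^2\le9\}.$$

For $x>0$, the set $\Psi(x)$ is the segment $[-3,3]\times\{0\}$ with a hole of radius $u$ around $y_1=\sin(1/x)$. At depth $d\le u$ inside the hole, $u^4-(uy_1-b)^2\ge u^3d\ge d^4$. Hence (2.1) holds with $\rho=4$, and MFCQ holds as well. But $d_H(\Psi(x),\Psi(x'))\ge|\sin(1/x)-\sin(1/x')|$ for $x'$ close to $x>0$. So $\Psi$ has infinite length.

For convex lower levels with quadratic growth this cannot happen. Moreover, Lipschitz gradients suffice, and a weak-type estimate holds at the limiting exponent.

**Theorem 6.2.** *Let $f,g$ have locally Lipschitz gradients, and let (C) and (2.2) hold with $\rho=2$. For every $C^{1,1}$ curve $x(\cdot)$ in $X$, there is a function $\sigma\ge0$ with*

$$d_H\big(\Psi(x(t)),\Psi(x(t'))\big)\le\int_t^{t'}\sigma,\qquad\int_E\sigma\le C\sqrt{|E|}\tag{6.1}$$

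*for all $t<t'$ and all measurable $E\subseteq[0,1]$. For every $L>0$, all $t$ outside a set of measure at most $C/L^2$ satisfy*

$$d_H\big(\Psi(x(t)),\Psi(x(t'))\big)\le L|t-t'|\qquad\forall t'\in[0,1].\tag{6.2}$$

*Furthermore, $v=\varphi_o$ and $v=\varphi_p$ belong to $W^{1,q}(\operatorname{int}X)$ for all $1\le q<2$, and $|\{\|\nabla v\|>L\}|\le C/L^2$.*

In particular, $\Psi$ is upper Lipschitzian at almost every point of the curve. Unlike in [5, Theorem 5.7], which concerns a prescribed point and a branch of the KKT reformulation, neither linear independence nor constant active sets are assumed. By Example 4.4, $\sigma$ need not belong to $L^2$, and $C^{1,1}$ cannot be replaced by $C^{1,b}$ with $b<1$.

For the proof, we substitute the curve into the data and write $t$ for the parameter. We use Lemma 2.2 with $Y'=Y+(\operatorname{diam}Y)\mathbb B$. Since $r$ is Lipschitz continuous,

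$$d_H(\Psi(t),\Psi(t'))\le C|t-t'|^{1/2}.\tag{6.3}$$

For $\psi\in\{f,g_1,\dots,g_p\}$, convexity in $y$ and Lipschitz continuity of $\partial_t\psi$ give

$$\psi\Big(\frac{t+t'}2,\frac{y+y'}2\Big)\le\frac{\psi(t,y)+\psi(t',y')}2+C|t-t'|\big(|t-t'|+\|y-y'\|\big).\tag{6.4}$$

The main step bounds the speed of $\Psi$ by the square root of the curvature of $\varphi$.

**Lemma 6.3.** *Let $t,t+\tau_0\in[0,1]$ with $\tau_0>0$, let $\tau_j=2^{-j}\tau_0$, and let $K\ge1/\tau_0$. Suppose that, for some $b\in\mathbb R$,*

$$|\varphi(t+\tau_j)-\varphi(t)-b\tau_j|\le K\tau_j^2,\qquad j=0,\dots,J.\tag{6.5}$$

*Then $\Psi(t)\subseteq\Psi(t+\tau_J)+C\sqrt K\,\tau_J\mathbb B$, where $C$ is independent of $t,\tau_0,b,K$ and $J$. The same holds to the left of $t$.*

*Proof.* After a translation, $t=0$ and the given element of $\Psi(0)$ is $0$. Note that $K\ge1$. Put

$$d_j=\operatorname{dist}(0,\Psi(\tau_j)),\qquad R_j=d_j+\sqrt K\,\tau_j,\qquad s_j=R_j/\tau_j.$$

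We call $j$ *large* if $s_j\ge C_0\sqrt K$, where $C_0\ge2$ is a sufficiently large constant. By (6.3), we may assume that $0$ is not large.

*Step 1: The slopes $s_j$ grow slowly.* Take $y\in\Psi(\tau_j)$ with $\|y\|=d_j$. By (6.4) and (6.5), $r(\tau_{j+1},y/2)\le C\tau_j^2(K+s_j)$. The error bound gives $s_{j+1}\le s_j+C\sqrt{K+s_j}$. For $C_0$ large enough, this implies

$$s_{j+1}\le\tfrac54\max\{s_j,\ C_0\sqrt K\}.\tag{6.6}$$

*Step 2: Finitely many linear inequalities describe $R_j$.* Let $r_0=f-\varphi$ and $r_i=g_i$. By Taylor's formula and (6.5), there are affine functions $l_i(\tau,y)=a_i+b_i\tau+A_iy$ with $a_i\le0$ and

$$|r_i(\tau_j,y)-l_i(\tau_j,y)|\le C(K\tau_j^2+\|y\|^2).\tag{6.7}$$

By the minimax theorem,

$$\min_{\|y\|_\infty\le R}\ \max_il_i(\tau,y)=\max_\lambda\Big\{\sum_i\lambda_i(a_i+b_i\tau)-R\|A^\top\lambda\|_1\Big\},$$

where $\lambda$ runs through the unit simplex. The signs of the components of $A^\top\lambda$ cut the simplex into polytopes on which the expression is linear in $\lambda$. Thus the maximum is attained at one of $N$ fixed vertices, where $N$ is bounded in terms of $m$ and $p$. It therefore has the form $\max_{\nu\le N}(B_\nu\tau-P_\nu-Q_\nu R)$ with $P_\nu,Q_\nu\ge0$.

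Inserting a nearest point of $\Psi(\tau_j)$ into (6.7), we find

$$B_\nu\tau_j\le P_\nu+Q_\nu R_j+C_1R_j^2\qquad\text{for all }\nu\text{ and }j.\tag{6.8}$$

Now let $j$ be large, so that $d_j\ge R_j/2$. For a small constant $\varepsilon\in(0,1)$, every $y$ with $\|y\|_\infty\le\varepsilon R_j$ lies in $Y'$ and has distance at least $R_j/4$ from $\Psi(\tau_j)$. By (2.1) and (6.7),

$$\max_il_i(\tau_j,y)\ge\Big(\frac1{16\kappa}-\frac C{C_0^2}-Cm\varepsilon^2\Big)R_j^2\ge\varepsilon R_j^2,$$

provided that $C_0$ is large and $\varepsilon$ is small enough. So there is a label $\nu=\nu(j)$ with

$$B_\nu\tau_j\ge P_\nu+\varepsilon Q_\nu R_j+\varepsilon R_j^2.\tag{6.9}$$

*Step 3: One label accounts for at most a constant factor.* Choose an integer $T\ge1$ with $4C_1(25/32)^T<\varepsilon$, and put $\Lambda=4(5/4)^T/\varepsilon$. We claim that $s_k\le\Lambda s_j$ whenever $j<k$ are large and have the same label $\nu$.

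For $k\le j+T$, this follows from (6.6). Otherwise, put $i=j+T<k$, so that $s_i\le(5/4)^Ts_j$. Suppose that $s_k>\Lambda s_j$, and hence $s_k>4s_i/\varepsilon$. By (6.9) at $k$,

$$P_\nu\le B_\nu\tau_k\le\frac{B_\nu\tau_i}2,\qquad Q_\nu R_i\le\frac{B_\nu\tau_is_i}{\varepsilon s_k}\le\frac{B_\nu\tau_i}4.$$

Now (6.9) at $j$ and (6.8) at $i$ give

$$\varepsilon\tau_js_j^2\le B_\nu\le4C_1\tau_is_i^2\le4C_1(25/32)^T\tau_js_j^2,$$

which contradicts the choice of $T$.

Finally, run through $j=0,\dots,J$. At the first occurrence of a label, $s_j$ is bounded by (6.6). At all later occurrences, it is bounded by the claim. Induction on the number of labels that have occurred gives $s_J\le(5\Lambda/4)^NC_0\sqrt K$. □

*Proof of Theorem 6.2.* Take an equidistant grid $t_k=kh$ of $[0,1]$ and put

$$\delta_k=d_H(\Psi(t_{k-1}),\Psi(t_k)),\qquad V=\sum_k\delta_k,\qquad\mu_k=\frac{\varphi(t_{k+1})-2\varphi(t_k)+\varphi(t_{k-1})}h.$$

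Choose points of $\Psi(t_{k-1})$ and $\Psi(t_{k+1})$ at distance at most $\delta_k+\delta_{k+1}$. Applying $\varphi\le f+Cg^+$ and (6.4) to their midpoint gives

$$\mu_k\ge-C(h+\delta_k+\delta_{k+1}).$$

The sum of the $\mu_k$ telescopes, and it is bounded since $\varphi$ is Lipschitz continuous. Hence

$$\sum_k|\mu_k|\le C(1+V).\tag{6.10}$$

Put $K_k=1/h$ at the two endpoints. At interior grid points, put

$$K_k=\frac2{\min\{t_k,1-t_k\}}+\max_{l\ge1}\frac1{lh}\sum_{|i-k|<l}|\mu_i|.$$

The discrete Hardy-Littlewood maximal inequality and (6.10) give $h\,\#\{k:K_k>s\}\le C(1+V)/s$.

The identity

$$\varphi(t_{k+l})-\varphi(t_k)-l\big(\varphi(t_{k+1})-\varphi(t_k)\big)=h\sum_{i=1}^{l-1}(l-i)\mu_{k+i}$$

shows that (6.5) holds at an interior point $t_k$ with $K=K_k$. Here $\tau_J=h$, and $\tau_0=2^Jh$ is maximal subject to $\tau_0\le\min\{t_k,1-t_k\}$. The same is true to the left of $t_k$. Lemma 6.3, together with (6.3) at the endpoints, yields

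$$\delta_k\le Ch\max\{K_{k-1},K_k\}^{1/2}.$$

Therefore the step function $\sigma_h$ with value $\delta_k/h$ on $(t_{k-1},t_k)$ satisfies

$$|\{\sigma_h>L\}|\le\min\{1,\ C(1+V)/L^2\}.\tag{6.11}$$

Integration over $L>0$ gives $V\le C\sqrt{1+V}$. So $V$ is bounded independently of $h$.

By (6.11), the functions $\sigma_h$ are now bounded in $L^{3/2}$, and $\int_E\sigma_h\le C\sqrt{|E|}$. The triangle inequality and (6.3) give

$$d_H(\Psi(t),\Psi(t'))\le\int_t^{t'}\sigma_h+C\sqrt h.$$

Any weak accumulation point $\sigma$ of $\sigma_h$ as $h\to0$ satisfies (6.1).

The points violating (6.2) are covered by intervals $I$ with $\int_I\sigma>L|I|$. If $E$ is the union of a disjoint subfamily, then $L|E|\le C\sqrt{|E|}$. Vitali's covering lemma gives the bound $C/L^2$.

All constants are uniform over the segments in $X$, and

$$|v(x)-v(x')|\le C\big(\|x-x'\|+d_H(\Psi(x),\Psi(x'))\big).$$

The last assertion thus follows from (6.1) on the segments parallel to the axes and Fubini's theorem. □
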